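# Monotonicity in Bayesian Selection: How Far Can the Likelihood Ratio Order Be Weakened?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must accept one of $N$ offers whose distribution depends on an unknown real parameter. If the density is totally positive (TP₂), the optimal control limits are known to increase with the prior in likelihood ratio order. We prove a converse for offers that are i.i.d. up to a known additive trend. Whenever the likelihood ratio comparison of two priors fails, some TP₂ model reverses their control limits, with and without recall, for any positive cost and any discount factor. The horizon has to depend on the priors: for each fixed $N$ we find unordered pairs that cannot be reversed. For undiscounted models without trend we show that the hazard rate order is necessary, that it is not sufficient even together with the reversed hazard rate order, and that monotonicity of the value fails if TP₂ is relaxed to stochastic monotonicity. The exact order for models without trend remains open.

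**Keywords:** Optimal Selection, Bayesian Dynamic Programming, Likelihood Ratio Order, Hazard Rate Order, Total Positivity, Monotonicity.

## 1 Introduction

A seller who screens bids, or a worker who screens wages, seldom knows the distribution from which they come. One expects the more optimistic of two such decision makers to earn more and to be more demanding. This paper asks what "more optimistic" must mean for that to be true.

We use the following model. Up to $N$ offers are inspected one at a time, at cost $c$ each, and exactly one is accepted. Recall of earlier offers may or may not be permitted. Given a parameter $\theta$, the offers are i.i.d. apart from a known additive trend. A prior on $\theta$ is given, and the expected discounted reward is maximized.

DeGroot (1968) and Tamaki (1983) treated normal and gamma offers without trend. Müller (1996, Theorem 4.1) deduced from Rieder (1991) that, for TP₂ densities, the control limits increase with the prior in the likelihood ratio order $\le_{lr}$. Results of this type are basic for partially observed control; see Lovejoy (1987) and Krishnamurthy (2016). Müller motivates $\le_{lr}$ by its stability under conditioning, which the usual stochastic order lacks. The closest converse results known to us concern this stability: they compare the conditional or posterior distributions after *every* common observation (Whitt (1980), Keilson and Sumita (1982), Bikhchandani, Segal and Sharma (1992)). They do not show that $\le_{lr}$ is needed to compare the two initial decision problems. There the gains and losses after different observations are averaged, and TP₂ guarantees that high parameters are rewarded.

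Our main objective is to prove such a converse and to locate its limits.

- If all trends and horizons are admitted, the control limits are ordered in every TP₂ model **if and only if** the priors are ordered by $\le_{lr}$ (Theorem 4.1).
- For each fixed horizon, monotonicity extends to some pairs outside $\le_{lr}$, with or without trend (Theorem 4.2).
- Without trend and discounting, the hazard rate order is necessary (Theorem 5.1). Moreover, every violation of $\le_{lr}$ causes a reversal once both priors put enough mass on a common lowest parameter (Theorem 5.2).
- In the same setting, if TP₂ is relaxed to stochastic monotonicity, no two distinct priors of full support have ordered values in all models (Theorem 5.3).

We do not decide whether the trend can be dropped from Theorem 4.1.

Section 2 fixes the model and section 3 collects the order-theoretic tools. Section 4 contains the converse and the bound on the horizon. Section 5 treats models without trend.

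## 2 The Bayesian Control Model.

A *model* consists of the following data.

(i) A **horizon** $N\ge1$, a **cost** $c>0$ and a **discount factor** $\beta\in(0,1]$.

(ii) **Distributions** $Q(\theta,\cdot)$, $\theta\in\mathbb R$, with densities $q(\theta,\cdot)$ with respect to a $\sigma$-finite measure on $\mathbb R$.

(iii) A **trend** $d_0,\dots,d_{N-1}\in\mathbb R$. The offer at *stage* $k$, after which $k$ offers are still to come, is $d_k+Z$. Given $\theta$, the variables $Z$ of the different stages are independent with law $Q(\theta,\cdot)$.

The case $d\equiv0$ is the model of Müller (1996). We call a model TP₂ if
$$q(\theta',z)q(\theta,z')\le q(\theta,z)q(\theta',z')\qquad\text{for }\theta<\theta',\ z<z'.$$

For a prior $\mu$ let $Q(\mu,\cdot)$ be the predictive distribution, always assumed to have a finite mean. Let $\phi(\mu,z)$ be the posterior. Put $T(s,x)=x$ without recall and $T(s,x)=s\vee x$ with recall. The value iteration is $V_0(\mu,s)=s$ and
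$$V_k(\mu,s)=\max\{s,c_k(\mu,s)\},\qquad c_{k+1}(\mu,s)=-c+\beta\int Q(\mu,dz)\,V_k\big(\phi(\mu,z),T(s,d_k+z)\big).\tag{2.1}$$
Thus $c_k(\mu,s)$ is the best expected reward over stopping times $1\le\tau\le k$. It is convex in $\mu$, and increasing and 1-Lipschitz in $s$.

Without recall it does not depend on $s$. It is then the control limit and is written $c_k(\mu)$. With recall the control limit is $c_k'(\mu)=\inf\{s:s\ge c_k(\mu,s)\}$, and
$$c_k'(\mu)\le s\iff c_k(\mu,s)\le s.\tag{2.2}$$
Since recall cannot hurt, $c_k(\mu)\le c_k'(\mu)$.

**Definition 2.1** *A model* reverses *the pair of priors $(\mu,\nu)$ if $c_N'(\nu)<c_N(\mu)$.*

In this case
$$c_N(\nu)\le c_N'(\nu)<c_N(\mu)\le c_N'(\mu).$$
For $s=c_N'(\nu)$ we also have $V_N(\nu,s)<V_N(\mu,s)$, with and without recall.

## 3 Stochastic Orders and a Coupling.

**Definition 3.1** *Let $\mu,\nu$ have distribution functions $F,G$ and survival functions $\bar F,\bar G$.*

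*a) $\mu\le_{st}\nu$ if $\bar F\le\bar G$.*

*b) $\mu\le_{hr}\nu$ (hazard rate order) if $\bar F(y)\bar G(x)\le\bar F(x)\bar G(y)$ for all $x<y$.*

*c) $\mu\le_{rh}\nu$ (reversed hazard rate order) if $F(y)G(x)\le F(x)G(y)$ for all $x<y$.*

*d) $\mu\le_{lr}\nu$ if there are densities $f,g$ with $f(y)g(x)\le f(x)g(y)$ for all $x<y$.*

The order $\le_{lr}$ implies $\le_{hr}$ and $\le_{rh}$, and each of these implies $\le_{st}$. The following criterion holds for arbitrary distributions; see Dümbgen and Mösching (2023), Theorem 1.

**Theorem 3.2** *We have $\mu\le_{lr}\nu$ if and only if $\mu(B_2)\nu(B_1)\le\mu(B_1)\nu(B_2)$ for all adjacent intervals $B_1=(x,y]$, $B_2=(y,z]$.*

So if $\mu\not\le_{lr}\nu$, the line splits into intervals $B_0<B_1<B_2<B_3$ whose masses $a_i=\mu(B_i)$, $b_i=\nu(B_i)$ satisfy $a_2b_1>a_1b_2$. Then $b_1>0$, and there is a $\kappa>0$ with
$$b_2<\kappa b_1,\qquad g:=a_2-\kappa a_1>0.\tag{3.1}$$
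In our examples $Q(\theta,\cdot)$ is constant on each $B_i$. We write $Q_i,q_i,P_i,E_i$ accordingly and identify a prior with its vector of masses.

For $d\equiv0$ the next result is the monotonicity theorem of Rieder and Müller. The usual proof is unaffected by a trend.

**Theorem 3.3** *In a TP₂ model, $\mu\le_{lr}\nu$ implies $c_k(\mu,s)\le c_k(\nu,s)$ for all $k,s$, with and without recall. Hence $c_k(\mu)\le c_k(\nu)$ and $c_k'(\mu)\le c_k'(\nu)$.*

**Proof.** We have $Q(\mu,\cdot)\le_{st}Q(\nu,\cdot)$, so these laws admit a coupling $Z\le Z'$. Multiplying the inequalities that define TP₂ and $\le_{lr}$ gives $\phi(\mu,Z)\le_{lr}\phi(\nu,Z')$. Now use (2.1) and induction on $k$. □

For section 4.B we need a property of the usual maximal coupling.

**Lemma 3.4** *Let the distributions $R,P,P'$ have densities $\varrho,f,f'$ with $\varrho(y)f(x)\le\varrho(x)f(y)$ for $x<y$. Suppose that $\{f>f'\}$ lies to the left of $\{f<f'\}$. Then there is a Markov kernel $H$ with $H(y,(-\infty,y])=1$, $P'H=P$ and $RH\le2R$.*

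**Proof.** We may assume $\Delta:=\int(f-f')^+>0$. Put $\alpha=1-f/f'$ on $\{f<f'\}$ and $\alpha=0$ elsewhere. From $y$, jump with probability $\alpha(y)$ to a point drawn from the density $(f-f')^+/\Delta$, and otherwise stay. All jumps go to the left, and $P'H=P$.

Let $f(x)>f'(x)$ and $\alpha(y)>0$. Then $\varrho(y)f(x)\le\varrho(x)f'(y)$. Multiplying by $\alpha(y)$ and integrating gives $f(x)\int\alpha\varrho\le\varrho(x)\Delta$. Hence the mass of $R$ that jumps arrives with density at most $\varrho$. □

## 4 A Converse to the Monotonicity Theorem.

**A. Arbitrary horizon.**

**Theorem 4.1** *Fix $c>0$ and $\beta\in(0,1]$. For priors $\mu,\nu$ on $\mathbb R$ the following are equivalent.*

*a) $\mu\le_{lr}\nu$.*

*b) $c_N(\mu)\le c_N(\nu)$ in every TP₂ model, with any horizon and trend.*

*c) $c_N'(\mu)\le c_N'(\nu)$ in every TP₂ model, with any horizon and trend.*

*If a) fails, then $(\mu,\nu)$ is reversed by a TP₂ model with positive offers in which $Z$ takes four values.*

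The idea is as follows. The last offer is a bet that loses $\kappa$ on $B_1$ and wins $1$ on $B_2$. By (3.1), on $B_1\cup B_2$ this bet is favorable for $\mu$ and unfavorable for $\nu$. A learning phase lets the decision maker decline it on $B_0$.

The difficulty is that TP₂ makes the bet win on $B_3$ as well, and $\nu$ may have nearly all its mass there. We therefore begin with offers just good enough to make the holder of $\nu$ stop. Each of them shrinks the advantage of $B_3$, relative to the bet, by a fixed factor $r<1$.

**Proof.** By Theorem 3.3 only the last assertion needs proof. Take $B_i,\kappa,g$ as in (3.1). Choose in turn $r\in(0,1)$, $m\ge1$ and $\gamma\in(1,2)$ with
$$b_3<r(b_1+b_3),\qquad r^m<g/2,\qquad\gamma^m-1<g/2.\tag{4.1}$$
Let $N=m+n+1$. We will take $n$ large and then $\varepsilon>0$ small. Steps (i) to (iii) concern the problem without recall.

(i) *The model.* Put $w=(1-\varepsilon)/2$ and
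$$z_0=-(1+\kappa)(1+\varepsilon^2)/\varepsilon^2,\qquad z_1=-1,\qquad z_2=-\varepsilon^{m+1},\qquad z_3=0.$$
The density $q_i$ is obtained by normalizing row $i$ of the following table.

| | $z_0$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|
| $B_0$ | $\varepsilon^2$ | $\varepsilon$ | $w$ | $(2/\gamma-1)w$ |
| $B_1$ | $\varepsilon^2$ | $\varepsilon$ | $w$ | $w$ |
| $B_2$ | $0$ | $\varepsilon$ | $w$ | $w$ |
| $B_3$ | $0$ | $0$ | $w$ | $w$ |

Each row is the preceding one times a nonnegative increasing function, so $q$ is TP₂. Call $z_0,z_1$ *low* and $z_2,z_3$ *high*, and let $e_i$ be the $Q_i$-probability of a low value. Then
$$e_0\ge e_1\ge e_2=\varepsilon,\qquad e_3=0,\qquad E_0Z\le E_1Z\le-(1+\kappa).\tag{4.2}$$

Let $d_0$ be arbitrary. We define the trend together with numbers $\ell_k,A_k$. Start with $\ell_1=-c+\beta(d_0-1)$ and $A_1=\beta$. For the *learning stages* $1\le k\le n$ put
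$$d_k=\ell_k,\qquad\ell_{k+1}=-c+\beta d_k,\qquad A_{k+1}=\beta A_k.$$
For the *early stages* $n<k\le n+m$ put
$$d_k=\ell_k+rA_k,\qquad\ell_{k+1}=-c+\beta(d_k-\varepsilon rA_k),\qquad A_{k+1}=\beta\varepsilon rA_k.$$
Thus $0<A_k\le1$, and $A_k=\beta^k(\varepsilon r)^j$ for $k=n+1+j$, $0\le j\le m$.

(ii) *Upper bound for $\nu$.* We have $q_2,q_3\le\Lambda q_1$ with $\Lambda=(1+\varepsilon^2)/(1-\varepsilon)$. For fixed $N$, $\Lambda^N\to1$ as $\varepsilon\to0$. By (3.1) and (4.1), for small $\varepsilon$ every posterior $\pi$ reached from $\nu$ in at most $N$ observations satisfies
$$\pi_2\le\kappa\pi_1,\qquad\pi_3\le r.\tag{4.3}$$
We claim that every posterior $\pi$ reached from $\nu$ in $N-k$ observations satisfies
$$c_k(\pi)\le\ell_k+A_k\pi_3.\tag{4.4}$$

For $k=1$, (4.2) and (4.3) give
$$\sum_i\pi_iE_iZ\le-\pi_0-(1+\kappa)\pi_1\le-1+\pi_3,$$
which proves the claim. Assume (4.4) for $k$.

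At a learning stage the offer is at most $\ell_k$. So $V_k$ is at most $\ell_k+A_k\pi_3'$, where $\pi'$ is the new posterior. Since $\pi_3'$ has mean $\pi_3$, (4.4) follows for $k+1$.

At an early stage, a high value gives $V_k\le d_k$, because $\pi_3'\le r$. A low value gives $\pi_3'=0$ and an offer of at most $d_k-1\le\ell_k$. Hence it gives $V_k\le\ell_k=d_k-rA_k$. Low values have probability at least $\varepsilon(1-\pi_3)$, so
$$c_{k+1}(\pi)\le-c+\beta\big(d_k-\varepsilon rA_k(1-\pi_3)\big)=\ell_{k+1}+A_{k+1}\pi_3.$$
This proves (4.4). In particular,
$$c_N(\nu)\le\ell_N+\beta^N\varepsilon^m\,r^mb_3.\tag{4.5}$$

(iii) *Lower bound for $\mu$.* Use the following policy. During the early stages accept the first offer with a high value. If there is none, observe all $n$ learning offers. Let $D$ be the event that their values are all high and that the proportion of $z_2$ among them exceeds $(1+\gamma)/4$. On $D$ accept the offer at stage 1, and otherwise take the last offer.

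For $k=n+1+j$, $0\le j\le m$, let $W_k(i)$ be the expected reward of this policy under $Q_i$ when $k$ offers are still to come. Put
$$x_j(i)=\frac{W_k(i)-\ell_k}{\beta^k\varepsilon^j}.$$
At stage 1, accepting yields $\ell_1+Z$, and continuing yields $\ell_1+\beta(1+E_iZ)$ in expectation. Therefore
$$x_0(i)=(1-P_i(D))(1+E_iZ)+\beta^{-1}E_i[Z;D],$$
where the last $Z$ is that of stage 1. The last term has modulus at most $|z_2|/\beta$.

At an early stage,
$$W_{k+1}(i)=-c+\beta\big((1-e_i)d_k+q_i(z_2)z_2+e_iW_k(i)\big).$$
Subtracting $\ell_{k+1}$ gives
$$x_{j+1}(i)=\frac{e_i}{\varepsilon}\,x_j(i)-\Big(\frac{e_i}{\varepsilon}-1\Big)r^{j+1}+\frac{q_i(z_2)z_2}{\beta^k\varepsilon^{j+1}}.\tag{4.6}$$

Let $\varepsilon\to0$. The last term of (4.6) vanishes. For $i=0,1,2,3$ respectively,
$$e_i/\varepsilon\to\gamma,\ 1,\ 1,\ 0\qquad\text{and}\qquad1+E_iZ\to1-\gamma(1+\kappa),\ -\kappa,\ 1,\ 1.$$
Also $q_0(z_2)\to\gamma/2$, while $q_i(z_2)\to1/2$ for $i\ge1$.

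Next let $n\to\infty$. By the law of large numbers, $P_0(D)\to1$ and $P_i(D)\to0$ for $i\ge1$. In this iterated limit (4.6) yields
$$x_m(1)\to-\kappa,\qquad x_m(2)\to1,\qquad x_m(3)\to r^m,$$
$$x_m(0)\to-(\gamma-1)\sum_{j=1}^m\gamma^{m-j}r^j\ \ge\ -(\gamma^m-1).$$
By (4.1), the limit of $\sum_ia_ix_m(i)$ exceeds $g/2>r^m$. We can therefore fix $n$, and then $\varepsilon$, so that (4.3) holds and
$$c_N(\mu)\ge\ell_N+\beta^N\varepsilon^m\sum_ia_ix_m(i)>c_N(\nu).$$

(iv) *Recall.* The choice of $n$ and $\varepsilon$ does not depend on $c$ or $d_0$. For the moment take $c=1+|z_0|$. Since $d_k-\beta^kd_0$ does not depend on $d_0$, we can choose $d_0$ so large that all $d_k>|z_0|$. Then all offers are positive.

From $\ell_{k+1}\le-c+\beta d_k$ we obtain
$$d_{k+1}\le\ell_{k+1}+1\le d_k+z_0.$$
So each offer is at least as large as all earlier ones. Likewise $s:=c_N(\nu)\le\ell_N+1\le d_{N-1}+z_0$, so $s$ does not exceed any offer. Recall is therefore useless when we start from $s$, and (2.2) gives $c_N'(\nu)\le s<c_N(\mu)$.

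Finally, multiply $Z$, the trend and the cost by one positive constant to obtain the prescribed cost. □

**Example 4.1.** Fix $\theta_1<\theta_2<\theta_3$, standing for a poor, a good and an excellent market. Let
$$\mu_u=u\delta_{\theta_1}+(1-u)\delta_{\theta_2},\qquad\nu_v=v\delta_{\theta_1}+(1-v)\delta_{\theta_3}.$$
For $u,v\in(0,1)$ we have $\mu_u\not\le_{lr}\nu_v$.

Here $a_0=b_0=b_2=a_3=0$. The construction works with $\kappa=0$, $n=0$, $D=\emptyset$, any $\gamma$, and $r$ arbitrarily close to $1-v$. It compares $\sum_ia_ix_m(i)\to1-u$ with $r^{N-1}(1-v)$. Hence a TP₂ model with trend and horizon $N$ reverses $(\mu_u,\nu_v)$ whenever
$$(1-v)^N<1-u.\tag{4.7}$$
With seven offers, a 90% belief in the excellent market can give a lower control limit than a 50% belief in the good one. With 459 offers, the same holds for 99% against 1%. □

**Remark.** The margin in these examples is tiny, as it carries the factor $\varepsilon^m$. Theorem 4.1 is a statement about exact comparison and does not exclude approximate monotonicity.

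**B. Fixed horizon.**

The horizon in Theorem 4.1 cannot be bounded independently of the priors. For every fixed $N$, Theorem 3.3 extends beyond $\le_{lr}$.

**Theorem 4.2** *Consider a TP₂ model, with any trend, in which $Q_i=Q(\theta_i,\cdot)$ has a finite mean for $i=1,2,3$. If $u,v\in[0,1]$ and $u\ge4^{N-1}v$, then $c_N(\mu_u,s)\le c_N(\nu_v,s)$ for all $s$, with and without recall.*

**Proof.** We show by induction that
$$V_k(\mu_u,\cdot)\le V_k(\nu_v,\cdot)\qquad\text{whenever }u\ge\min\{1,4^{k-1}v\},$$
and the same for $c_k$ if $k\ge1$. The case $k=0$ is trivial.

For the step to $k+1$ put $K=4^{k-1}$. If $u=1$ or $v=0$, Theorem 3.3 applies. So let $0<v\le4Kv\le u<1$, and set
$$P=uQ_1+(1-u)Q_2,\qquad P''=vQ_1+(1-v)Q_2,\qquad P'=vQ_1+(1-v)Q_3.$$
By TP₂, the densities of $P''-P'=(1-v)(Q_2-Q_3)$ and of $P-P''=(u-v)(Q_1-Q_2)$ change sign at most once, from $+$ to $-$. Also $Q_1\le_{lr}P''$ and $Q_1\le_{lr}P$. Two applications of Lemma 3.4 give a kernel $H$ that never moves to the right, with $P'H=P$ and $Q_1H\le4Q_1$.

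Let $Z'\sim P'$ and draw $Z$ from $H(Z',\cdot)$. The two posterior probabilities of $\theta_1$ are
$$U=u\,\frac{dQ_1}{dP}(Z),\qquad U'=v\,\frac{dQ_1}{dP'}(Z').$$
For each Borel set $B$,
$$E[KU';Z\in B]=Kv\,(Q_1H)(B)\le uQ_1(B)=E[U;Z\in B].$$
Thus $E[KU'\mid Z]\le U$.

The function $F(z,w)=V_k(\mu_w,T(s,d_k+z))$ is increasing in $z$. It is convex in $w\in[0,1]$, and decreasing in $w$ by Theorem 3.3. The induction hypothesis, the inequality $Z\le Z'$ and Jensen's inequality give
$$E\,V_k\big(\nu_{U'},T(s,d_k+Z')\big)\ge E\,F(Z,1\wedge KU')\ge E\,F(Z,U).$$
By (2.1) this is the assertion for $k+1$. □

Combining this with (4.7), for $0<v\le1/2$ the least horizon that reverses $(\mu_{1/2},\nu_v)$ lies between $1+\log_4(1/(2v))$ and $1+(\ln2)/v$.

## 5 Models without Trend.

Throughout this section $d\equiv0$ and $\beta=1$. The offers are $X_1,\dots,X_N$ in order of arrival, and $c_N(\nu,0)$ refers to the problem with recall. We choose the cost for convenience, since rescaling the offers turns it into any prescribed $c>0$.

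Each construction has a largest offer $h$, and numbers $\eta,\kappa$ with $\eta h=c(1+1/\kappa)$. It suffices to consider non-randomized stopping times $\tau$ that never reject $h$. If $h$ has probability $\eta$, Wald's identity gives
$$E\big[h1_{\{X_\tau=h\}}-c\tau\big]=\frac c\kappa\,E\tau.\tag{5.1}$$
We also use that replacing some offers by $h$ cannot increase such a $\tau$.

**Theorem 5.1** *If $\mu\not\le_{hr}\nu$, then $(\mu,\nu)$ is reversed by a TP₂ model with $d\equiv0$ and $\beta=1$.*

**Proof.** Failure of $\le_{hr}$ gives a partition into three intervals $B_0<B_1<B_2$ satisfying (3.1). Let $\eta=c$ and $h=1+1/\kappa$. On $B_0$ every offer is $-c$, and on $B_1$ every offer is $0$. On $B_2$ an offer is $h$ with probability $\eta$ and $0$ otherwise. This family is TP₂.

For every $\tau$ we have $E_2\tau\le E_1\tau$. By (5.1), the reward under $\nu$, with recall and $s=0$, is at most
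$$-cb_1E_1\tau+\frac c\kappa\,b_2E_2\tau\le0.$$
Hence $c_N'(\nu)\le0$.

Under $\mu$, stop at the first nonzero offer, or at time $N$. Then
$$c_N(\mu)/c\ge-2-a_1N+a_2E_2\tau/\kappa.$$
As $c\to0$ the right side tends to $Ng/\kappa-2$, which is positive for large $N$. □

For a prior $\mu$ on $(0,\infty)$ write $\mu^\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\mu$. The next result shows that any violation of $\le_{lr}$ matters if it lies in a sufficiently light upper tail, even when the second prior gives that tail $K$ times as much mass.

**Theorem 5.2** *Let $\mu,\nu$ be priors on $(0,\infty)$ with $\mu\not\le_{lr}\nu$, and let $K\ge1$. For all sufficiently small $\varepsilon>0$, the pair $(\mu^\varepsilon,\nu^{K\varepsilon})$ is reversed by a TP₂ model with $d\equiv0$ and $\beta=1$.*

**Proof.** Take $B_i,a_i,b_i,\kappa$ for $\mu,\nu$ as in (3.1), with $0\in B_0$. Choose a small $t>0$, and then $h>1$, such that
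$$\Gamma:=\frac{h}{4(1+\kappa)}\big(a_2(1-e^{-t})-\kappa a_1t\big)>8K+3.$$
Put
$$\alpha=\varepsilon^{1/3},\qquad c=\alpha+4K\varepsilon,\qquad\eta=c(1+1/\kappa)/h,\qquad n=\lfloor t/\eta\rfloor,\qquad N=n+2.$$

Give the offers $-\varepsilon,0,1,h$ the weights $(1-2\alpha)/\alpha,\ 1,\ 1,\ 2\eta/(1-\eta)$. Let $Q_0,\dots,Q_3$ be the normalized restrictions of these weights to
$$\{-\varepsilon,0,1\},\qquad\{0,1\},\qquad\{0,1,h\},\qquad\{1,h\}.$$
Both endpoints of these sets increase, so the family is TP₂. We have $q_0(0)=q_0(1)=\alpha$ and $q_3(h)\le2\eta$. The law $Q_2$ arises from $Q_1$ by replacing an offer by $h$ with probability $\eta$.

(i) Consider $\nu^{K\varepsilon}$ with recall and $s=0$. Let $\chi=1$ if $\tau$ continues after $X_1=1$, and $\chi=0$ otherwise. Let $\sigma$ be the time of the first offer equal to 1. On $B_0$ the expected reward is
$$\alpha E_0(\tau\wedge\sigma)-cE_0\tau\le-(c-\alpha)-c\alpha\chi\le-4K\varepsilon-\alpha^2\chi.$$
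For small $\varepsilon$, the set $B_0$ has mass at least $1/2$.

The accepted offer is at most $1+h1_{\{X_\tau=h\}}$. So by (3.1), (5.1) and $E_2\tau\le E_1\tau$, the sets $B_1$ and $B_2$ together contribute at most $K\varepsilon(b_1+b_2)$.

On $B_3$ we have $\tau=1$ if $\chi=0$. The expected reward there is at most $1+2\eta h+h\chi\le2+h\chi$ for small $\varepsilon$.

The total is at most $(K\varepsilon h-\alpha^2/2)\chi$, which is nonpositive for small $\varepsilon$. Hence $c_N'(\nu^{K\varepsilon})\le0$.

(ii) Under $\mu^\varepsilon$, without recall, accept the first nonzero offer among $X_1,X_2$. If both are 0, accept only $-\varepsilon$ or $h$ until the last stage.

On $B_0$ we have $E_0\tau\le1/(1-2\alpha)\le2$. The expected number of observed ones is $\alpha E_0\tau$, and the expected number of rejected ones is at most $\alpha^2\cdot2\alpha=2\varepsilon$. The expected reward is therefore at least
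$$(\alpha-c)E_0\tau-2\varepsilon-\varepsilon\ge-(8K+3)\varepsilon.$$

On $B_1,B_2,B_3$ all offers are nonnegative. Using (5.1) on $B_2$, the expected rewards are at least
$$-2c-\frac{cn}4,\qquad-2c+\frac{(1-\eta)^2}{4}\cdot\frac c\kappa\cdot\frac{1-(1-\eta)^n}{\eta},\qquad-c,$$
respectively. Since $c/\eta=h\kappa/(1+\kappa)$, we obtain
$$\liminf_{\varepsilon\to0}\ c_N(\mu^\varepsilon)/\varepsilon\ge\Gamma-(8K+3)>0.\qquad\square$$

**Example 5.1.** On $\{1,2,3\}$ let $\mu=(1,1,1)/3$ and $\nu=(3,2,4)/9$, and take $K=3$. The likelihood ratio of $\nu^{3\varepsilon}$ to $\mu^\varepsilon$ at $0,1,2,3$ is
$$\frac{1-3\varepsilon}{1-\varepsilon},\quad3,\quad2,\quad4.$$
The ratio of the survival functions takes the successive values $1,3,3,4$, and the ratio of the distribution functions increases to 1. So both $\le_{hr}$ and $\le_{rh}$ hold. Nevertheless, for small $\varepsilon$ the pair is reversed without trend. □

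Finally we turn to the assumption on $q$. Müller (1996) points out that TP₂ often fails, and treats gamma offers directly. That family becomes TP₂ when its parameter changes sign. If one assumes only that the offers increase stochastically with the parameter, no nontrivial comparison of full-support priors survives.

**Theorem 5.3** *Let $\mu\ne\nu$ be priors on an open interval $J$, and let $\nu$ charge every nonempty open subinterval of $J$. Then there is a model with $d\equiv0$, $\beta=1$ and $Q(\theta,\cdot)$ $\le_{st}$-increasing in $\theta$ such that $c_N(\nu)<c_N(\mu)$, and $V_N(\nu,0)<V_N(\mu,0)$ with and without recall.*

**Proof.** There are $x<y$ in $J$ such that $B_2=(x,y]$ satisfies $a_2>b_2$. Let $B_1$ and $B_3$ be the half-lines to its left and right. As $b_1>0$, we can choose $\kappa>0$ with $b_3\le\kappa b_1$, and then $N$ with $(a_2-b_2)N>1+\kappa$.

Put $\eta=c$, $h=1+1/\kappa$ and $\xi=c^2/(2N^2+2)$. Let $Y$ be uniform on $\{1,\dots,N^2\}$. On $B_i$ the offer is $-\xi(2Y+3-i)$, except that on $B_2$ and $B_3$ it is replaced by $h$ with probability $\eta$. This family is $\le_{st}$-increasing.

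Before the replacement, the laws on $B_1$ and $B_3$ have total variation distance $N^{-2}$. Hence $E_3\tau\le E_1\tau+1$. By (5.1), every $\tau$ earns under $\nu$, with recall and $s=0$, at most
$$-cb_1E_1\tau+\frac c\kappa\big(b_2N+b_3(E_1\tau+1)\big)\le\frac c\kappa(b_2N+1).$$

Under $\mu$, continue as long as the offers are negative odd multiples of $\xi$, up to time $N$. On $B_1$ and $B_3$ this policy stops at once. Therefore
$$c_N(\mu)\ge-c^2-c+\frac c\kappa\,a_2E_2\tau.$$
As $c\to0$ we have $E_2\tau\to N$. So for small $c$,
$$c_N(\mu)>\frac c\kappa(b_2N+1)\ge\max\{0,c_N(\nu,0)\},$$
which gives all the assertions. □

This applies, for instance, to $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(x,1)$ with $x>0$ arbitrarily large.
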